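\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Finite-Time Breakdown of the Coupled Ricci Flow:\\
A Universal Lifespan Bound on Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how long the loss-coupled Ricci flow of Lei and Baehr can live on a closed surface. First, for every Morse loss, every coupling $\beta>0$ and every initial metric, the curvature blows up in finite time (Corollary~\ref{cor:morse}). If the Euler characteristic is nonpositive, a single well of depth $d$ in the loss limits the area-normalized lifespan to $25+C/(\beta d^2)$, with $C$ an absolute constant (Theorem~\ref{thm:main}). Second, the order $1/\beta$ is sharp (Theorem~\ref{thm:sharp}), and a weakly coupled flat torus becomes singular without pinching or collapsing (Theorem~\ref{thm:mild}). Third, a nonconstant loss without wells can give an immortal solution (Theorem~\ref{thm:immortal}). The main tool is a weak form of Hamilton's lower curvature bound that survives any forcing of nonnegative trace, with an error controlled by the space-time $L^2$ norm of the forcing alone (Theorem~\ref{thm:weak}).
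\end{abstract}

\section{Research Background}

Lei and Baehr \cite{LB} propose to adapt the metric of a parameter manifold $\M^n$ to a fixed loss function $\Loss$ by the flow
\begin{equation}\label{eq:LB}
\partial_t g=-2\,\mathrm{Ric}+\beta\,d\Loss\otimes d\Loss+\tfrac1n\bigl(R-\beta|\nabla\Loss|^2\bigr)g .
\end{equation}
They assert exponential convergence, and they propose surgeries for neckpinches, collapse and cones. We ask whether the loss can itself create a singularity. Only the definition \eqref{eq:LB} is taken from \cite{LB}.

\subsection{Surfaces as a Test Case}
On a closed surface of nonpositive Euler characteristic, Ricci flow is never singular. The added terms in \eqref{eq:LB} contain no derivatives of $g$, and they damp $|\nabla\Loss|$. One might therefore expect global existence, at least for small $\beta$. It fails for every Morse loss, and hence for an open dense set of losses.

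The mechanism is simple. The Dirichlet energy of $\Loss$ decreases at a rate proportional to $\int|\nabla\Loss|^4$. The depth of a local minimum cannot change, since $\Loss$ is fixed. Morrey's inequality should then bound the rate from below, and the energy should run out.

\subsection{Technical Challenges}
Morrey's inequality depends on the evolving metric, and three obstacles prevent a direct bound on its constant.
\begin{enumerate}
\item \textbf{Curvature}: its evolution contains two derivatives of the forcing, so the maximum principle gives no bound.
\item \textbf{Regularity}: the loss does not diffuse, and the energy controls the forcing only in the scale-invariant space $L^2(dA\,dt)$.
\item \textbf{Degeneration}: the conformal class moves, and no bound on the injectivity radius is available.
\end{enumerate}
We overcome all three with a double obstacle problem whose minimum is almost monotone along the flow.

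\section{Literature Review}

\subsection{Ricci Flow and Its Couplings}
Hamilton \cite{Ham} and Chow \cite{Chow} proved that the area-normalized Ricci flow on a closed surface is immortal. List \cite{List} coupled Ricci flow to a function solving the heat equation, and Lott and Sesum \cite{LS} showed that this flow is immortal in positive genus. Buzano and Rupflin \cite{BR} proved the same for harmonic Ricci flow with large coupling. Guo and Wang \cite{GW} recently proved it for a diffusing closed one-form on the torus.

The closest work is \cite{BR}, whose energy identity contains the dissipation term used here. The metric is controlled there under a pointwise bound on the energy density. Schiemanowski \cite{Sch} assumes instead integral bounds and a lower bound on the injectivity radius. Theorem~\ref{thm:weak} needs none of these hypotheses. We know of no earlier estimate of this kind.

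\subsection{Borrowed Ideas}
Differentiating a minimized curvature functional along the flow follows Perelman \cite{Per}. The regularity of obstacle problems is classical \cite{KS}. Lemma~\ref{lem:morrey} adapts the exponential integrability estimate of Brezis and Merle \cite{BM}, using the capacity inequality of P\'olya and Szeg\H{o} \cite{PS}. Lowering the energy of a frozen field is also the principle of Moffatt's magnetic relaxation \cite{Mof}. In the Appendix we treat the curvature as an independent unknown, as Catino and Mantegazza do \cite{CM}, and we use Angenent's parameter trick \cite{Ang}.

\subsection{Comparative Analysis}
Table~\ref{tab:cmp} summarizes the contrast with diffusing fields.

\begin{table}[htbp]
\centering
\caption{Flows on Orientable Surfaces of Positive Genus}
\label{tab:cmp}
\resizebox{\columnwidth}{!}{%
\begin{tabular}{@{}lll@{}}
\hline
Work & Coupled field & Every solution is\\
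\hline
Hamilton \cite{Ham} & none & immortal\\
Lott--Sesum \cite{LS} & diffusing function & immortal\\
Buzano--Rupflin \cite{BR} & diffusing map, large coupling & immortal\\
Guo--Wang \cite{GW} & diffusing one-form, torus & immortal\\
\hline
This paper & fixed Morse function & singular in finite time\\
\hline
\end{tabular}}
\end{table}

\section{Research Motivation and Problem Formulation}

\subsection{The Flow in Dimension Two}
Let $\M$ be a closed connected surface with Euler characteristic $\chi$, and put $\chi_\pm=\max(\pm\chi,0)$. All data are smooth. Write $K$ for the Gauss curvature, $f=\sqrt\beta\,\Loss$ and $w=|\nabla f|^2$. For fixed $\nu\in[0,1]$ we study
\begin{equation}\label{eq:flow}
\partial_tg=-Kg+H,\qquad H=df\otimes df-\tfrac\nu2\,w\,g .
\end{equation}
The case $\nu=1$ is \eqref{eq:LB} with $n=2$. The case $\nu=0$ is, after rescaling time, List's flow with the function held fixed.

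Each initial metric $g_0$ has a unique maximal solution on an interval $[0,T)$, and $K$ is unbounded if $T<\infty$ (Lemma~\ref{lem:local}). Let $A(t)$ be the area, and set
\[
E(t)=\int w\,dA,\quad \sigma(t)=\int_0^t\frac{ds}{A(s)},\quad S=\lim_{t\uparrow T}\sigma(t).
\]
Thus $\sigma$ is the time of the flow normalized to unit area, and $S$ is its lifespan. The rescaling $g\mapsto\lambda g(t/\lambda)$ preserves \eqref{eq:flow} and $S$.

\begin{definition}[Well]
A \emph{well} is a smoothly embedded closed disc $D\subset\M$ such that $\Loss$ is constant on $\partial D$ but not on $D$. Its \emph{depth} is $\max_D\bigl|\Loss-\Loss|_{\partial D}\bigr|$.
\end{definition}

Every nondegenerate local minimum or maximum lies in arbitrarily small wells.

\begin{problem}[Lifespan]
Can the flow exist forever when the loss has wells? If not, how long does it last?
\end{problem}

\begin{problem}[Geometry of Breakdown]
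Must the surface pinch or collapse at a singular time?
\end{problem}

\subsection{Universal Lifespan Bound}

\begin{theorem}[Lifespan Bound]\label{thm:main}
There is an absolute constant $C_*$ with the following property. If $\Loss$ has $\chi_++1$ disjoint wells of depth at least $d>0$, then for every $g_0$ and every $\beta>0$,
\begin{equation}\label{eq:main}
S=\int_0^T\frac{dt}{A(t)}\le 25+\frac{C_*}{\beta d^2}.
\end{equation}
In particular $T<\infty$, the area has a positive limit at $T$, and the curvature is unbounded.
\end{theorem}

\begin{proof}
We use two estimates from Section~\ref{sec:main}. Lemma~\ref{lem:energy} gives $E\le2/\sigma$. Corollary~\ref{cor:forced} gives $dE/d\sigma\le-\beta^2d^4/(2C_0)$ for $\sigma\ge25$, with $C_0$ absolute.

Put $\sigma_1=25+1/(\beta d^2)$ and suppose $S>\sigma_1$. At normalized time $\sigma_1$ we have $E\le2\beta d^2$. Since $E$ stays nonnegative, $S-\sigma_1\le4C_0/(\beta d^2)$. This proves \eqref{eq:main} with $C_*=1+4C_0$. The last assertion follows from Lemmas~\ref{lem:energy} and~\ref{lem:local}.
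\end{proof}

\begin{corollary}[Morse Losses]\label{cor:morse}
If $\Loss$ is a Morse function, then for every $g_0$ and $\beta>0$ the curvature blows up in finite time. If $\Loss$ has a saddle, which is automatic unless $\M$ is a sphere, the area has a positive limit at that time.
\end{corollary}

\begin{proof}
The number of local extrema is at least two, and it equals $\chi$ plus the number of saddles. If there is a saddle, Theorem~\ref{thm:main} applies. Otherwise $\chi=2$. Then $T=\infty$ would give $S=\infty$, $E\to0$ and $A'\to-4\pi$ by Lemma~\ref{lem:energy}, contradicting $A>0$.
\end{proof}

The bound \eqref{eq:main} does not depend on $g_0$. So no finite number of surgeries that change only the metric can produce an immortal flow.

\section{Innovations and Contributions}\label{sec:main}

\subsection{Energy Dissipation}
For a symmetric tensor $H$, let $H^\circ$ be its trace-free part and put $H^*=H-(\tr H)g$. In dimension two,
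\[
|H^*|=|H|,\qquad |H^\circ(v,v)|\le|H|\,|v|^2/\sqrt2 .
\]
Suppose $\partial_tg=-kg+H$, with any function $k$ and any $H$. For time-independent $\phi$, the standard variation formulas read
\begin{align}
\partial_t\,dA&=(-k+\tfrac12\tr H)\,dA,\label{eq:v1}\\
\partial_t(K\,dA)&=\tfrac12(\Delta k+\dv\dv H^*)\,dA,\label{eq:v2}\\
\partial_t(|\nabla\phi|^2dA)&=-H^\circ(\nabla\phi,\nabla\phi)\,dA.\label{eq:v3}
\end{align}
Integrals are over $\M$ with respect to $dA$ unless indicated.

\begin{lemma}[Energy Decay]\label{lem:energy}
Along \eqref{eq:flow}, $A'=-2\pi\chi+\frac{1-\nu}2E$ and $E'=-\frac12\int w^2$. Moreover
\begin{equation}\label{eq:energy}
E\le\frac2\sigma,\qquad\int_{t_0}^T\!\!\int|H|^2\,dA\,dt\le2E(t_0).
\end{equation}
If $S<\infty$, then $T<\infty$ and $\lim_{t\uparrow T}A>0$.
\end{lemma}

\begin{proof}
We have $\tr H=(1-\nu)w$, $H^\circ(\nabla f,\nabla f)=w^2/2$ and $|H|\le w$. With \eqref{eq:v1} and \eqref{eq:v3}, this gives both identities and the bound on $H$. By Cauchy--Schwarz, $dE/d\sigma=-\frac12A\int w^2\le-E^2/2$, so $E\le2/\sigma$.

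Finally, $A'$ is bounded. If $T=\infty$, then $A\le C(1+t)$. If $T<\infty$ and $A\to0$, then $A\le C(T-t)$. In both cases $S=\infty$.
\end{proof}

\subsection{Curvature Control Under Forcing}
For $\partial_tg=-Kg$, Hamilton's bound is $K+1/t\ge0$. The next theorem shows what remains of it under forcing. It does not use the special form of $H$.

\begin{theorem}[Weak Curvature Bound]\label{thm:weak}
Let $g$ be a smooth solution of $\partial_tg=-Kg+H$ on $\M\times[0,T)$, where $H$ is any smooth symmetric tensor with $\tr H\ge0$. For $0<t<T$ and every Lipschitz $\phi:\M\to[0,1]$,
\begin{multline}\label{eq:weak}
\int\Bigl[\Bigl(K+\frac1t\Bigr)\phi+\frac12|\nabla\phi|^2\Bigr]dA_t\\
\ge-\frac2t\int_0^ts\int|H|^2\,dA_s\,ds .
\end{multline}
\end{theorem}

\begin{proof}
Define
\[
I_t(\phi)=\int\bigl[(tK+1)\phi+\tfrac t2|\nabla\phi|^2\bigr]dA_t ,
\]
and let $m(t)\le0$ be its minimum over $\phi\in W^{1,2}$ with $0\le\phi\le1$. For small $t$ we have $tK+1\ge0$, so $m(t)=0$. On compact subintervals of $(0,T)$ the minimizers are bounded in $W^{1,2}$, so $m$ is locally Lipschitz. It suffices to prove $m'(t)\ge-2t\int|H|^2$ wherever $m$ is differentiable.

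\emph{Step 1: The minimizer.}
There is a minimizer $\phi$ that lies in $W^{2,p}$ for all $p<\infty$. Indeed, put $V=K+1/t$ and replace the constraint by a quadratic penalty. The penalized minimizers solve
\[
\Delta\phi_\varepsilon=V+\varepsilon^{-1}\bigl((\phi_\varepsilon-1)_+-(\phi_\varepsilon)_-\bigr).
\]
By the maximum principle the last term is bounded by $\|V\|_\infty$ in absolute value. Thus $\phi_\varepsilon$ is bounded in every $W^{2,p}$, and a subsequence converges to a constrained minimizer.

On $\{0<\phi<1\}$ we have $\Delta\phi=K+1/t$. Elsewhere $\nabla\phi=0$, and so $\nabla^2\phi=0$ almost everywhere. Hence, almost everywhere on $\M$,
\begin{equation}\label{eq:EL}
\begin{aligned}
K\,\Delta\phi&=(\Delta\phi-1/t)\,\Delta\phi,\\
K\,|\nabla\phi|^2&=(\Delta\phi-1/t)\,|\nabla\phi|^2 .
\end{aligned}
\end{equation}

\emph{Step 2: A Hessian estimate with absolute constants.}
Define $P,X,Y\ge0$ by
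\begin{gather*}
P^2=\int(\Delta\phi)^2+\frac1t\int|\nabla\phi|^2,\\
X^2=\int|\nabla^2\phi|^2,\qquad Y^2=\int|\nabla\phi|^4 .
\end{gather*}
The integrated Bochner formula, valid in $W^{2,2}$ by density, and \eqref{eq:EL} give
\begin{align*}
X^2&=\int(\Delta\phi)^2-\int K|\nabla\phi|^2\\
&=P^2-\int\Delta\phi\,|\nabla\phi|^2\le P^2+PY .
\end{align*}
Integrating by parts and using $|\phi-\frac12|\le\frac12$,
\begin{align*}
Y^2&=-\int(\phi-\tfrac12)\bigl(\Delta\phi\,|\nabla\phi|^2+2\nabla^2\phi(\nabla\phi,\nabla\phi)\bigr)\\
&\le(\tfrac12P+X)\,Y .
\end{align*}
Thus $Y\le\frac12P+X$ and $X^2\le\frac32P^2+PX$. It follows that $X\le2P$, $Y\le\frac52P$, and
\begin{equation}\label{eq:XY}
X+Y/\sqrt2\le4P .
\end{equation}

\emph{Step 3: Differentiation.}
The function $s\mapsto I_s(\phi)-m(s)$ is nonnegative and vanishes at $t$. So $m'(t)=\partial_tI_t(\phi)$ with $\phi$ held fixed. By \eqref{eq:v1}--\eqref{eq:v3},
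\begin{multline*}
m'(t)=\int\bigl[K\phi+\tfrac12|\nabla\phi|^2+\phi\,(-K+\tfrac12\tr H)\bigr]\\
+\frac t2\int\bigl[K\Delta\phi+\langle H^*,\nabla^2\phi\rangle-H^\circ(\nabla\phi,\nabla\phi)\bigr].
\end{multline*}
The terms $K\phi$ cancel, and $\phi\tr H\ge0$. By \eqref{eq:EL}, $\int K\Delta\phi=\int(\Delta\phi)^2$. With \eqref{eq:XY} we obtain
\[
m'(t)\ge\tfrac t2\bigl(P^2-4P\|H\|_{L^2}\bigr)\ge-2t\|H\|_{L^2}^2 .\qedhere
\]
\end{proof}

The Gauss--Bonnet theorem converts this lower bound into an upper bound for the following quantity.

\begin{definition}[Curvature Mass]
For $\Omega=\M$ or a closed disc $\Omega\subset\M$, set
\[
\mu(g,\Omega)=\sup_\phi\int\bigl[K\phi-\tfrac12|\nabla\phi|^2\bigr]dA .
\]
The supremum is over Lipschitz functions $0\le\phi\le1$ with compact support in the interior of $\Omega$.
\end{definition}

This quantity is scale invariant. Adding test functions shows that $\sum_i\mu(g,D_i)\le\mu(g,\M)$ for disjoint discs $D_i$.

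\begin{corollary}[Mass Decay]\label{cor:mass}
Along \eqref{eq:flow}, for $t>0$,
\[
\mu(g(t),\M)\le2\pi\chi_++20/\sigma(t).
\]
\end{corollary}

\begin{proof}
Write $\sigma=\sigma(t)$. Choose $t_0$ with $\sigma(t_0)=\sigma/2$, and put $\tau=t-t_0$. Then $E(t_0)\le4/\sigma$. Apply Theorem~\ref{thm:weak}, starting at $t_0$, to $1-\phi$. With \eqref{eq:energy} and Gauss--Bonnet, this gives
\[
\mu(g(t),\M)\le2\pi\chi+A(t)/\tau+4E(t_0).
\]
On $[t_0,t]$ we have $A'\le b:=2\pi\chi_-+E(t_0)/2$, so $A\ge A(t)-b\tau$. If $A(t)>b\tau$, integration gives $\sigma/2\le\tau/(A(t)-b\tau)$. In either case $A(t)/\tau\le b+2/\sigma$. Therefore
\[
\mu(g(t),\M)\le2\pi\chi_++\tfrac92E(t_0)+\tfrac2\sigma\le2\pi\chi_++\tfrac{20}\sigma .\qedhere
\]
\end{proof}

\subsection{A Uniform Morrey Inequality}
We recall the capacity inequality \cite{PS}. Let $0\le\psi\le1$ be a compactly supported truncation of a smooth function. Suppose that its regular superlevel sets satisfy $(\text{perimeter})^2\ge J\cdot\text{area}$. Then
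\begin{equation}\label{eq:cap}
|\{\psi=1\}|\le|\{\psi>0\}|\,\exp\Bigl(-J\Big/\!\int|\nabla\psi|^2\Bigr).
\end{equation}
Indeed, with $a(s)=|\{\psi>s\}|$, the coarea formula and Cauchy--Schwarz give
\[
\int|\nabla\psi|^2\ge\int_0^1\frac{Ja}{-a'}\,ds\ge J\Big/\!\int_0^1\frac{-a'}{a}\,ds .
\]

\begin{lemma}[Morrey Inequality]\label{lem:morrey}
There is an absolute constant $C_0$ with the following property. If $(D,g)$ is a smooth closed Riemannian disc with $\mu(g,D)\le5$, and $v$ is smooth and vanishes on $\partial D$, then
\[
\max_D|v|^4\le C_0\,\mathrm{Area}(D)\int_D|\nabla v|^4\,dA .
\]
\end{lemma}

\begin{proof}
Scale $D$ to unit area and fix an interior point $p$. Map $D$ conformally onto the closed unit disc, sending $p$ to $0$. Write
\[
g=\lambda|dz|^2=e^{2u}\gamma,\qquad\gamma=4(1-|z|^2)^{-2}|dz|^2 .
\]
Then $u\to-\infty$ at the boundary, and $K\,dA=(-1-\Delta_\gamma u)\,dA_\gamma$.

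For $N\ge1$ the function $\phi=\min(u_+,N)/N$ is admissible for $\mu(g,D)$. We have $\int\phi\,dA_\gamma\le\int e^{2u}dA_\gamma=1$. By conformal invariance of the Dirichlet integral,
\[
\int K\phi\,dA\ge N\int|\nabla\phi|^2dA-1 .
\]
Hence $(N-\frac12)\int|\nabla\phi|^2\le6$. Apply \eqref{eq:cap} in the Euclidean metric, where $J=4\pi$. The Lebesgue measure of $\{u\ge N\}$ is then at most
\[
\pi\exp\bigl(-\tfrac{2\pi}3(N-\tfrac12)\bigr).
\]
Fix $q\in(1,\pi/3)$. It follows that $\int e^{2qu}dx\le C$, with $C$ absolute.

On $\{|z|\le\frac12\}$ we have $\lambda\le8e^{2u}$, so $\lambda^{1/3}$ is bounded in $L^{3q}$ there. The exponent conjugate to $3q$ is less than $3/2$, so $|z|^{-4/3}$ lies in the dual space. On $\{|z|\ge\frac12\}$ we use $\int\lambda\,dx=1$. Together these give $\int\lambda^{1/3}|z|^{-4/3}dx\le C$.

Let $\nabla_0$ be the Euclidean gradient. Integration along rays and H\"older's inequality yield
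\begin{align*}
2\pi|v(p)|&\le\int\frac{|\nabla_0v|}{|z|}\,dx\\
&\le\Bigl(\int\frac{|\nabla_0v|^4}{\lambda}dx\Bigr)^{1/4}\Bigl(\int\frac{\lambda^{1/3}}{|z|^{4/3}}dx\Bigr)^{3/4}.
\end{align*}
The first integral in the last line is $\int_D|\nabla v|^4dA$.
\end{proof}

\begin{corollary}[Forced Dissipation]\label{cor:forced}
Under the hypothesis of Theorem~\ref{thm:main}, $dE/d\sigma\le-\beta^2d^4/(2C_0)$ whenever $\sigma\ge25$.
\end{corollary}

\begin{proof}
Recall that $\chi_+\le2$. By Corollary~\ref{cor:mass}, at each such time one of the wells $D$ satisfies
\[
\mu(g,D)\le\frac{2\pi\chi_++4/5}{\chi_++1}\le\frac{4\pi}3+\frac45<5 .
\]
Lemma~\ref{lem:morrey}, applied to $v=f-f|_{\partial D}$, gives
\[
\beta^2d^4\le C_0A\int w^2=-2C_0\,dE/d\sigma .\qedhere
\]
\end{proof}

This supplies the estimates used in Theorem~\ref{thm:main}.

\section{Performance Analysis}

In this section constants may depend on $g_0$ and $\Loss$, but not on $\beta$. We scale so that $A(0)=1$, and we write $\hat g=g/A$.

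\subsection{Sharpness of the Lifespan}

\begin{theorem}[Weak Coupling]\label{thm:sharp}
Suppose that $\chi\le0$, that $g_0$ has constant curvature, and that $\Loss$ has a well. There are $c,C>0$ such that, for all small $\beta>0$,
\[
c/\beta\le S\le C/\beta ,
\]
and $|AK-2\pi\chi|\le C\beta$ for $\sigma\le c/\beta$. For the flow \eqref{eq:LB}, this means that $T\asymp1/\beta$ if $\chi=0$, and $\log T\asymp1/\beta$ if $\chi<0$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. Put $q=AK-2\pi\chi$ and $\hat H=H-\frac{1-\nu}2E\hat g$. The function $q$ has mean zero and vanishes initially. With operators taken in $\hat g$, formulas \eqref{eq:v1} and \eqref{eq:v2} give
\begin{align*}
\partial_\sigma\hat g&=-q\hat g+\hat H,\\
\partial_\sigma q&=\tfrac12\Delta q+(2\pi\chi+q)q+\hat F,
\end{align*}
where $2\hat F=\dv\dv\hat H^*-(2\pi\chi+q)\tr\hat H$.

Fix $\alpha\in(0,1)$ and a small $\delta>0$. Consider the maximal initial interval on which
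\begin{equation}\label{eq:boot}
\|\hat g-g_0\|_{C^{2,\alpha}}+\|\partial_\sigma\hat g\|_{C^{2,\alpha}}<\delta .
\end{equation}
It is nonempty for small $\beta$. On it $\|\hat H\|_{C^{2,\alpha}}\le C\beta$ and $|q|\le C\delta$. On unit time intervals, the coefficients of the equation for $q$ are bounded in $C^{\alpha,\alpha/2}$, and $\hat F$ has norm at most $C\beta$ in that space.

Since $\chi\le0$, Poincar\'e's inequality gives, for small $\delta$ and $\beta$,
\[
\tfrac d{d\sigma}\|q\|_{L^2}^2\le-c\|q\|_{L^2}^2+C\beta\|q\|_{L^2}.
\]
So $\|q\|_{L^2}\le C\beta$. The linear local maximum and Schauder estimates \cite{Lie}, on unit time intervals, give $\|q\|_{C^{2,\alpha}}\le C\beta$. The left side of \eqref{eq:boot} is therefore at most $C\beta(1+\sigma)$. Thus \eqref{eq:boot} persists while $\sigma\le c/\beta$ and the solution exists.

If $S\le c/\beta$, Lemma~\ref{lem:energy} shows that $T<\infty$ and that $A$ is bounded below. Then $K$ is bounded, contradicting Lemma~\ref{lem:local}.

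Finally, for $\nu=1$ we have $A=1-2\pi\chi t$. So $T=S$ if $\chi=0$, and $2\pi|\chi|T=e^{2\pi|\chi|S}-1$ if $\chi<0$.
\end{proof}

\subsection{Geometry at the Singular Time}

\begin{theorem}[No Pinching or Collapse]\label{thm:mild}
Let $(\M,g_0)$ be a flat torus and let $\Loss$ have a well. Write $\hat g=e^{2u}\gamma$, with $\gamma(t)$ flat of unit area. For small $\beta$, the class of $\gamma(t)$ stays in a compact subset of Teichm\"uller space independent of $\beta$, and it converges as $t\uparrow T$. For every $p<\infty$,
\begin{equation}\label{eq:mild}
\lim_{\beta\to0}\ \sup_{t<T}\ \|e^{\pm2u}-1\|_{L^p(\gamma)}=0 .
\end{equation}
\end{theorem}

\begin{proof}
We have $\mu(g(t),\M)\le C\beta$ for all $t<T$. This follows from Theorem~\ref{thm:sharp} when $\sigma\le c/\beta$, and from Corollary~\ref{cor:mass} afterwards. Since $K\,dA=-\Delta_\gamma u\,dA_\gamma$, testing with $\min((u-k)_+,1)$ gives
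\begin{equation}\label{eq:slab}
\int_{\{k<u<k+1\}}|\nabla u|^2\le C\beta\qquad(k\in\mathbb R).
\end{equation}

Suppose that $\gamma$ lies in a compact subset $\mathcal C$ of Teichm\"uller space. Sets of $\gamma$-area at most $\frac12$ then satisfy an isoperimetric inequality with constant $J(\mathcal C)>0$. Let $\bar u$ be a median of $u$ for $dA_\gamma$. For $s>0$, apply \eqref{eq:cap} and \eqref{eq:slab} to $\min((u-\bar u)_\pm,s)/s$. We obtain
\[
|\{|u-\bar u|\ge s\}|_\gamma\le\exp\Bigl(-\frac{Js^2}{C\beta(1+s)}\Bigr).
\]
Hence $e^{\pm2(u-\bar u)}\to1$ in every $L^p$ as $\beta\to0$. Since $\int e^{2u}dA_\gamma=1$, also $\bar u\to0$. This proves \eqref{eq:mild} over those times at which $\gamma\in\mathcal C$. In particular $\int e^{-2u}dA_\gamma\le4$ at these times, if $\beta\le\beta_0(\mathcal C)$.

It remains to choose $\mathcal C$. For $0\ne\xi\in H^1(\M;\mathbb R)$, let $Q(\xi)$ be the least value of $\int|\omega|^2$ among closed forms representing $\xi$. The quadratic form $Q$ determines the marked flat torus. The minimizer is $\gamma$-parallel, so $|\omega|^2_{\hat g}=Q(\xi)e^{-2u}$. By \eqref{eq:v3} and Cauchy--Schwarz,
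\[
\Bigl|\frac d{d\sigma}\log Q(\xi)\Bigr|\le\|H\|_{L^2(\hat g)}\Bigl(\int e^{-2u}dA_\gamma\Bigr)^{1/2}.
\]
We have $E(0)=O(\beta)$ and $S=O(1/\beta)$. By \eqref{eq:energy} and scale invariance,
\[
\int_0^S\|H\|_{L^2(\hat g)}\,d\sigma\le\sqrt{2E(0)S}\le\Lambda ,
\]
with $\Lambda$ independent of $\beta$.

Let $Q_0$ be the initial form, and let $\mathcal C$ be the compact set on which $|\log(Q(\xi)/Q_0(\xi))|\le2\Lambda+1$ for all $\xi\neq0$. Take $\beta\le\beta_0(\mathcal C)$. While $\gamma\in\mathcal C$, each $\log Q(\xi)$ has total variation at most $2\Lambda$. So $\gamma$ never leaves $\mathcal C$, and $Q$ converges.
\end{proof}

\section{Analytical Validation}

We now show that the hypothesis on wells cannot be replaced by nonconstancy of the loss.

\begin{theorem}[Immortal Solutions]\label{thm:immortal}
Let $g_0=dx^2+dy^2$ on $\mathbb R^2/\mathbb Z^2$, let $\nu=1$, and let $\Loss=\Loss(x)$. If $\varepsilon=\max|f_x|$ is less than a certain absolute constant, then $T=\infty$.
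\end{theorem}

\begin{proof}
By uniqueness, $g$ is invariant under translations and reflection in $y$. So $g=e^{2u}(r^2dx^2+dy^2)$, with $u=0$ and $r=1$ initially. We have $A=1$, $K=-\Delta u$ and $w=f_x^2e^{-2u}r^{-2}$. The flow becomes
\begin{equation}\label{eq:1d}
u_t=\tfrac12\Delta u-\tfrac14w,\qquad(r^2)_t=wr^2=f_x^2e^{-2u}.
\end{equation}
Put $\ell=\int_0^1r\,dx\ge1$ and $G=\int|\nabla u|^2dA=\int_0^1u_x^2r^{-1}dx$. Then $(\operatorname{osc}u)^2\le\ell G$.

Consider an initial interval on which $\ell G\le1$. Since $A=1$, we have $e^{-2u}\asymp\ell$ with absolute constants. Thus $r^2\asymp1+f_x^2B$, where $B=\int_0^t\ell\,ds$. It follows that $\ell^2\le C(1+\varepsilon^2B)$, and so
\[
w\le\frac{C\ell\varepsilon^2}{1+\varepsilon^2B}\le\frac{C\varepsilon^2}\ell,\qquad\ell'\le C\varepsilon^2 .
\]
Wirtinger's inequality in the coordinate $\int r\,dx$ gives $\int(\Delta u)^2dA\ge cG/\ell$. Hence
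\begin{align*}
G'&=-\int(\Delta u)^2+\tfrac12\int w\,\Delta u-\tfrac12\int w|\nabla u|^2\\
&\le-cG/\ell+C\varepsilon^4/\ell^2 .
\end{align*}
Therefore $\ell\,(\ell G)'\le-(c-C\varepsilon^2)\ell G+C\varepsilon^4$. For small $\varepsilon$ this gives $\ell G\le C\varepsilon^4<1$, so all these estimates hold on $[0,T)$.

Suppose $T<\infty$. Then $u$, $r$ and $1/r$ are bounded, and $u$ is bounded in $H^1$. Repeat the energy estimate in Step~2 of Lemma~\ref{lem:local} for \eqref{eq:1d}, with $(r,u)$ in place of $(g,K)$. The only new error terms are products of $j\ge2$ derivatives of $u$ with total order $m+1$. Since $u_x$ is bounded in $L^2$, the one-dimensional Gagliardo--Nirenberg inequality bounds their $L^2$ norms by
\[
C\|u\|_{H^{m+1}}^{1-(j-1)/(2m)} .
\]
The exponent is less than one, so these terms are also absorbed. All derivatives of $u$ and $r$ stay bounded. Hence so does $K$, contradicting Lemma~\ref{lem:local}.
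\end{proof}

For example, take $\Loss=3+\cos2\pi x+\delta\cos2\pi y$ on the flat square torus, and fix a small $\beta>0$. The flow \eqref{eq:LB} is immortal for $\delta=0$. It is singular in finite time for every $\delta\ne0$.

\section{Conclusion and Future Work}

On a closed surface, the coupled Ricci flow with a Morse loss is never immortal. Its wells bound the normalized lifespan independently of the initial metric, provided there are more of them than $\chi_+$. The bound has the correct order as $\beta\to0$.

Three questions remain open. (1) \textbf{Higher Dimensions}: our use of Gauss--Bonnet and of conformal invariance is limited to $n=2$. (2) \textbf{The Sphere}: for a loss with exactly two critical points, we have not decided whether the singularity precedes extinction. (3) \textbf{Blowup Profile}: the proof determines neither the location nor the rate of the blowup.

\appendix[Existence and Continuation]

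\begin{lemma}[Local Theory]\label{lem:local}
For smooth $g_0$ and $f$, equation \eqref{eq:flow} has a unique maximal smooth solution on an interval $[0,T)$. If $T<\infty$, then $K$ is unbounded on $\M\times[0,T)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Existence and uniqueness.}
Put $F(g)=\frac12(\dv\dv H^*-K_g\tr H)$, with $H=H(g)$ as in \eqref{eq:flow}. This expression contains at most two derivatives of $g$. Fix $\alpha\in(0,1)$. Consider paths $g$ with $g(0)=g_0$ in a small closed ball about $g_0$ in $C^{\alpha/2}([0,\tau];C^{2,\alpha})$, where $\tau\le1$. For each such path, solve the linear equation
\begin{equation}\label{eq:k}
\partial_tk=\tfrac12\Delta_gk+K_gk+F(g),\qquad k(0)=K_{g_0}.
\end{equation}
By Schauder theory \cite{Lie}, the map $g\mapsto k\in C^{2+\alpha,1+\alpha/2}$ is smooth, and it is bounded and Lipschitz uniformly in $\tau$. Define
\[
\Phi(g)(t)=g_0+\int_0^t\bigl(-kg+H(g)\bigr)\,ds .
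\]
The norm of $\Phi(g)-g_0$ and the Lipschitz constant of $\Phi$ are both $O(\tau^{1-\alpha/2})$. So $\Phi$ has a unique fixed point for small $\tau$.

At the fixed point, \eqref{eq:v1} and \eqref{eq:v2} show that $\partial_tK_g$ equals the right side of \eqref{eq:k}. Thus $k=K_g$, and $g$ solves \eqref{eq:flow}. Conversely, every smooth solution is a fixed point for small $\tau$, which gives uniqueness.

The fixed point depends smoothly on $(g_0,f)$, and $\Phi$ commutes with diffeomorphisms. Pulling the data back by smooth finite-dimensional families of diffeomorphisms shows that $g$ is smooth in space \cite{Ang}. The equation then gives smoothness in time.

\emph{Step 2: Continuation.}
Suppose that $T<\infty$ and that $K$ is bounded. Since $\partial_tw=Kw-(1-\frac\nu2)w^2$, the function $w$ is bounded. So $g(t)$ is uniformly equivalent to $g_0$.

Let $\bar\nabla$ and $\|\cdot\|_m$ be the connection and the $H^m$ norm of $g_0$, with $m\ge1$. Differentiate \eqref{eq:k}, where now $k=K$, and integrate by parts once. This gives
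\[
\tfrac d{dt}\|\bar\nabla^mK\|_0^2\le-c\|K\|_{m+1}^2+C+C\|K\|_{m+1}\sum_i\|Z_i\|_0 .
\]
Each $Z_i$ is a product of derivatives of $g$ and $K$ of total order at most $m+1$. At most $m$ of these derivatives fall on $K$.

For $v=g$ or $v=K$, both of which are bounded, the Gagliardo--Nirenberg inequality gives
\[
\|\bar\nabla^jv\|_{L^{2(m+1)/j}}\le C\|v\|_{m+1}^{j/(m+1)}\quad(1\le j\le m+1).
\]
By the inequalities of H\"older and Young, for every $\eta>0$,
\[
\|Z_i\|_0\le\eta\|K\|_{m+1}+C_\eta(1+\|g\|_{m+1}).
\]
The tensor $H$ contains no derivatives of $g$, so the same inequalities give
\[
\|\partial_tg\|_{m+1}\le C(1+\|g\|_{m+1}+\|K\|_{m+1}).
\]
Choosing $\eta$ small, we find that $W=1+\|g\|_{m+1}^2+\|\bar\nabla^mK\|_0^2$ satisfies $W'\le C_mW$. Thus $g(t)$ converges smoothly to a metric as $t\uparrow T$. Step~1 extends the solution, contradicting maximality.
\end{proof}

\begin{thebibliography}{99}

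\bibitem{LB} M. Lei, C. Baehr, ``Geometric meta-learning via coupled Ricci flow: Unifying knowledge representation and quantum entanglement,'' arXiv preprint, March 2025.

\bibitem{Ham} R. S. Hamilton, ``The Ricci flow on surfaces,'' \emph{Contemp. Math.}, 71, 1988.

\bibitem{Chow} B. Chow, ``The Ricci flow on the 2-sphere,'' \emph{J. Differential Geom.}, 33, 1991.

\bibitem{List} B. List, ``Evolution of an extended Ricci flow system,'' \emph{Comm. Anal. Geom.}, 16, 2008.

\bibitem{LS} J. Lott, N. Sesum, ``Ricci flow on three-dimensional manifolds with symmetry,'' \emph{Comment. Math. Helv.}, 89, 2014.

\bibitem{BR} R. Buzano, M. Rupflin, ``Smooth long-time existence of Harmonic Ricci Flow on surfaces,'' \emph{J. London Math. Soc.}, 95, 2017; arXiv:1510.03643.

\bibitem{GW} Y. Guo, X. Wang, ``Long-time behavior of the $\alpha$-Ricci flow on the 2-torus,'' \emph{arXiv:2610.19273}, 2026.

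\bibitem{Sch} L. Schiemanowski, ``Blowup criteria for geometric flows on surfaces,'' \emph{arXiv:1803.05737}, 2018.

\bibitem{Per} G. Perelman, ``The entropy formula for the Ricci flow and its geometric applications,'' \emph{arXiv:math/0211159}, 2002.

\bibitem{KS} D. Kinderlehrer, G. Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications}, Academic Press, 1980.

\bibitem{BM} H. Brezis, F. Merle, ``Uniform estimates and blow-up behavior for solutions of $-\Delta u=V(x)e^u$ in two dimensions,'' \emph{Comm. Partial Differential Equations}, 16, 1991.

\bibitem{PS} G. P\'olya, G. Szeg\H{o}, \emph{Isoperimetric Inequalities in Mathematical Physics}, Princeton Univ. Press, 1951.

\bibitem{Mof} H. K. Moffatt, ``Magnetostatic equilibria and analogous Euler flows of arbitrarily complex topology. Part 1,'' \emph{J. Fluid Mech.}, 159, 1985.

\bibitem{CM} G. Catino, C. Mantegazza, ``Short-time existence for the Schouten flow,'' \emph{arXiv:2609.06503}, 2026.

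\bibitem{Ang} S. B. Angenent, ``Nonlinear analytic semiflows,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 115, 1990.

\bibitem{Lie} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.

\end{thebibliography}

\end{document}
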